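\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vect}{vec}

\title{Oracle inequalities for generalized linear models\\ with unknown groups of collinear covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The standardized Group Lasso is insensitive to collinearity inside the groups, but it has to be told what the groups are. We construct a polynomial-time estimator for sparse generalized linear models which does not need this information. When the covariance matrix is known, its prediction error is of order $s^2\log p/n$ as soon as the largest canonical correlation between the $s$ relevant covariates and the others is bounded away from one. The covariance inside each of these two sets is arbitrary, and no condition number enters the bound. If the relevant covariates form unknown separated groups of size $d$, then $s^2$ improves to $sd$. We then treat an unknown covariance matrix. If all the covariates form such groups, a substitute for this matrix can be computed from $\mathrm{poly}(d)\log p$ observations. The results apply in particular to Poisson regression.
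\end{abstract}

\section{\textbf{Introduction}}

A linear regression with $p$ covariates, $s$ of which are relevant, can be fitted with prediction error of order $s\log p/n$ by searching through all subsets of size $s$. The Lasso \cite{Tib} reaches this rate in polynomial time under a restricted eigenvalue condition \cite{BRT}. That condition makes two demands. The relevant covariates must be separated from the irrelevant ones, and they must be well conditioned among themselves. The second demand fails for co-expressed genes, or for proportions which almost sum to one. A single approximate dependency can force the Lasso to use a number of observations proportional to $p$ \cite{KKMR21}.

The Group Lasso \cite{YL,LPGT} offers a remedy. If each group is orthonormalized beforehand \cite{ST,BRGZ}, collinearity inside the groups has no effect. Blaz\`ere, Loubes and Gamboa \cite{BLG} proved oracle inequalities for the Group Lasso in generalized linear models under what they call the Group Stabil condition. They conclude by naming the need to know the groups as the main weakness of the method. Grave, Obozinski and Bach \cite{GOB} raise the same issue, and leave open whether their trace Lasso provably adapts to the groups.

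Several polynomial-time methods cope with particular ill-conditioned designs. B\"uhlmann, R\"utimann, van de Geer and Zhang \cite{BRGZ} cluster the covariates, which requires the groups to be visible in the correlations. Kelner, Koehler, Meka and Rohatgi treat dependency graphs of small treewidth \cite{KKMR21}, known covariance matrices with few outlying eigenvalues \cite{KKMR23}, and unknown matrices which become well conditioned, up to a term of low rank, after a diagonal rescaling \cite{KKMR24}. Buhai \cite{Bu} allows arbitrary collinearity among the irrelevant covariates, but his bound depends on the smallest eigenvalue of the relevant ones. Chandrasekaran, Meka and Stavropoulos \cite{CMS} allow any design but need a random support.

We show that the first of the two demands is enough by itself. Take for instance the linear model with unit noise and $X\sim N(0,\Sigma)$, where $\Sigma$ is known. Let $\rho$ be the largest canonical correlation between the relevant and the irrelevant covariates. Our estimator runs in polynomial time and satisfies, with high probability,
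\begin{equation}\label{eq:intro}
\E\bigl(\hat\beta_n^TX-{\beta^*}^TX\bigr)^2\leqslant C\,\frac{s^2\log p}{(1-\rho^2)^4\,n},
\end{equation}
provided the right-hand side is at most one. Both diagonal blocks of $\Sigma$ are arbitrary. To our knowledge, no polynomial-time method was known to reach a rate $\mathrm{poly}(s)\log p/n$ under this assumption.

The estimator never looks for the groups. It uses an explicit norm built from the entrywise product of $\Sigma$ and $\Sigma^{-1}$. For every $\Sigma$, the unit ball of this norm has Gaussian width $O(\sqrt{\log p})$, as the $\ell_1$ ball has in the orthonormal case. On every small separated set of covariates, the norm is comparable to the prediction norm.

Section~\ref{s:model} describes the model and the estimator. Section~\ref{s:main} contains the oracle inequalities. Section~\ref{s:ext} treats Poisson regression and the case where $\Sigma$ is unknown and $p\gg n$. The longer proofs are in the appendices.

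\section{\textbf{Sparse estimation without knowledge of the groups}}\label{s:model}

\subsection{\textbf{The model}}

Let $F$ be a non-degenerate distribution on $\R$, let $\psi(\theta)=\log\int e^{\theta y}F(dy)$ and let $\Theta=\{\psi<\infty\}$. We observe independent copies $(X_i,Y_i)_{i\leqslant n}$ of $(X,Y)\in\R^p\times\R$, where $Y$ given $X$ has density $\exp(y{\beta^*}^TX-\psi({\beta^*}^TX))$ with respect to $F$. The empirical risk is
$$\PP_nl(\beta)=\frac1n\sum_{i=1}^n\bigl[-Y_i\beta^TX_i+\psi(\beta^TX_i)\bigr].$$
The matrix $\Sigma=\E(XX^T)$ is assumed invertible. For a matrix $A\succ0$ we write $\|\delta\|_A^2=\delta^TA\delta$, so that the prediction error of $\beta$ is $\|\beta-\beta^*\|_\Sigma^2$. We make three assumptions.
\begin{itemize}
\item (H.1): $X$ is $L$-subgaussian, that is, $\E\exp((\delta^TX)^2/L^2)\leqslant2$ whenever $\|\delta\|_\Sigma=1$.
\item (H.2): there are $c,\sigma>0$ such that, almost surely, the closed interval with centre ${\beta^*}^TX$ and radius $1/\sigma$ lies in the interior of $\Theta$, and $c\leqslant\psi''\leqslant\sigma^2$ on this interval.
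\item (H.3): $\|\beta^*\|_\Sigma\leqslant B$.
\end{itemize}
All three are invariant under invertible linear changes of the covariates. Assumption (H.2) holds in the Gaussian linear model, and whenever ${\beta^*}^TX$ stays in a compact subset of the interior of $\Theta$. The bound $B$ affects only the running time. Constants $C,C_0,C_1,C_2,\kappa$ depend on $L$ alone.

\subsection{\textbf{The estimator}}

We write $\circ$ for the entrywise product, $D_x$ for the diagonal matrix with diagonal $x$, and $\one_S$ for the indicator vector of $S$. Two facts are used throughout. If $A\preceq A'$ and $U\succeq0$, then $A\circ U\preceq A'\circ U$ (Schur's product theorem). For symmetric matrices, $\tr(A(U\circ V))$ does not depend on the order of $A,U,V$. For $A\succ0$ put
$$\W(A)=(A\circ A^{-1})^{-1}.$$
The matrix $A\circ A^{-1}$ was studied by Fiedler \cite{Fi}, and is known in control theory as the relative gain array.

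The estimator uses a deterministic matrix $\Gamma\succ0$. We call it a \emph{$v$-proxy} for $\Sigma$ if
\begin{equation}\label{eq:proxy}
\Gamma\preceq\Sigma,\qquad \Sigma\circ\Gamma^{-1}\preceq v\,\Gamma\circ\Gamma^{-1},\qquad \Sigma\circ\W(\Gamma)\preceq v\,\Gamma\circ\W(\Gamma).
\end{equation}
Necessarily $v\geqslant1$. Any $\Gamma$ with $\Gamma\preceq\Sigma\preceq v\Gamma$ is a $v$-proxy, and the reader may take $\Gamma=\Sigma$ and $v=1$ until Section~\ref{s:unknown}. Set
$$R=\Gamma\circ\Gamma^{-1},\qquad W=R^{-1},\qquad M=\Gamma+\Gamma\circ W.$$
Let $\Omega$ be the norm whose unit ball is the convex hull of the vectors $u\circ x$ with $\|u\|_R\leqslant1$ and $\|x\|_M\leqslant1$. Since $\xi^T(u\circ x)=x^TD_\xi u$, this norm and its dual satisfy
\begin{equation}\label{eq:norm}
\Omega(u\circ x)\leqslant\|u\|_R\|x\|_M,\qquad \Omega^*(\xi)=\|M^{-1/2}D_\xi W^{1/2}\|_{\mathrm{op}}.
\end{equation}
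The unit ball of $\Omega$ is therefore a linear image of the nuclear norm ball. If $\Gamma=I$, then $\Omega=\sqrt2\,\|\cdot\|_1$. The use of such matrix norms for correlated designs goes back to \cite{GOB}.

The remaining inputs are integers $d,\gamma\geqslant1$, a number $k\in(0,1]$ and a tuning parameter $r_n$. Put $\Delta=16\sqrt{d\gamma}/k^2$ and
$$\mathcal U=\Bigl\{u\in\R^p:\ \|u\|_R^2\leqslant\frac\gamma k,\quad D_u\Gamma D_u\preceq\frac1k\,\Gamma,\quad D_uMD_u\preceq\frac{2d}{k^2}\,\Gamma\Bigr\}.$$
By Schur complements, this set is described by linear matrix inequalities. Let $T\geqslant1$ be the least integer with $2^Tr_n\geqslant B$, let $a_t=2^{T-t}r_n$, and start from $\beta_0=0$. For $t=0,\dots,T-1$ perform two steps.
\begin{enumerate}
\item Choose $u_t\in\mathcal U$ minimizing $\|\beta_t-u\circ\beta_t\|_\Gamma$, up to an additive error $a_t$.
\item Choose $\beta_{t+1}$ minimizing $\PP_nl$ over $\{\beta:\Omega(\beta-u_t\circ u_t\circ\beta_t)\leqslant\Delta a_t\}$, up to an additive error $1/n$.
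\end{enumerate}
The estimator is $\hat\beta_n=\beta_T$. It requires approximate solutions of $2T$ convex programs of polynomial size, so it is computable in polynomial time in the usual sense of convex programming \cite{GLS}. The same sample is used at every step. Step 1 is a variant of Breiman's garrote \cite{Br}. Recentring with shrinking radii is familiar from sparse stochastic optimization \cite{ANW}.

\section{\textbf{Main Results}}\label{s:main}

\subsection{\textbf{Bounds for estimation and prediction error}}

We first control the empirical process. This part of the argument requires nothing of $\Sigma$. Fix $q\in[1,\sqrt n]$ and write $\omega=\log(2p)+q$.

\begin{lem}\label{lem:width}
Let $\Gamma$ be a $v$-proxy. If $\xi$ is a symmetric random vector which is $L'$-subgaussian with respect to $\|\cdot\|_\Sigma$, then $(\E\,\Omega^*(\xi)^q)^{1/q}\leqslant CL'\sqrt{v\omega}$.
\end{lem}

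Let $e_i=Y_i-\psi'({\beta^*}^TX_i)$ and $\xi_n=\frac1n\sum_ie_iX_i$. Consider the events
\begin{align*}
\mathcal A&=\Bigl\{\Omega^*(\xi_n)\leqslant C_1\sigma\sqrt{v\omega/n}\Bigr\},\\
\mathcal B&=\Bigl\{\frac1n\sum_{i=1}^n\min(|\delta^TX_i|,1)\geqslant\kappa\ \text{ whenever }\|\delta\|_\Sigma=1\text{ and }\Omega(\delta)\leqslant4\Delta\Bigr\}.
\end{align*}

\begin{prop}\label{prop:AB}
Assume (H.1) and (H.2), and let $\Gamma$ be a $v$-proxy. There are $C_1,C_2,\kappa>0$ such that $\PP(\mathcal A\cap\mathcal B)\geqslant1-2e^{-q}$ whenever $n\geqslant C_2\Delta^2v\omega$.
\end{prop}

Both statements are proved in Appendix~\ref{app:A}. We now turn to the assumption on the design. For a set of indices $g$, write $\delta^g=\one_g\circ\delta$.

\begin{definition}[\textbf{Standardized Group Stabil condition}]
The matrix $\Gamma$ satisfies $SGS(d,\gamma,k)$ if there is a family $H^*$ of disjoint groups of size at most $d$, whose union $S$ contains the support of $\beta^*$ and has at most $\gamma$ elements, such that
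$$\|\delta\|_\Gamma^2\geqslant k\max\Bigl(\|\delta^S\|_\Gamma^2,\ \sum_{g\in H^*}\|\delta^g\|_\Gamma^2\Bigr)\qquad\text{for all }\delta\in\R^p.$$
\end{definition}

The family $H^*$ only has to exist. In contrast with \cite{BLG}, each group is measured in its own prediction norm, so the blocks $\Gamma_{gg}$ are unconstrained. So is the block $\Gamma_{S^cS^c}$. On the other hand, the inequality is required for all $\delta$ and not only on a cone. Neither condition implies the other.

\begin{lem}\label{lem:ind}
Under $SGS(d,\gamma,k)$, the vector $\one_S$ belongs to $\mathcal U$.
\end{lem}

\begin{proof}
Let $A\succ0$, and let $Q\succ0$ be indexed by $S$. By Schur complements,
\begin{equation}\label{eq:schur}
A\succeq Q\oplus0\iff(A^{-1})_{SS}\preceq Q^{-1},\qquad\text{and}\qquad (A^{-1})_{gg}\succeq(A_{gg})^{-1}\ \text{ for every }g.
\end{equation}
Put $P=\bigoplus_{g\in H^*}\Gamma_{gg}$. The condition says that $\Gamma\succeq k\Gamma_{SS}\oplus0$ and $\Gamma\succeq kP\oplus0$. The first inequality is the second constraint of $\mathcal U$. It also gives the first constraint, because
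$$\|\one_S\|_R^2=\tr\bigl(\Gamma_{SS}(\Gamma^{-1})_{SS}\bigr)\leqslant|S|/k.$$
The second inequality gives
$$R\succeq k(P\oplus0)\circ\Gamma^{-1}\succeq k(P\circ P^{-1})\oplus0,$$
so that $W_{SS}\preceq k^{-1}\W(P)$. For each block $Q$ of $P$ we have
\begin{equation}\label{eq:trace}
\tr\bigl(Q^{-1}(Q\circ\W(Q))\bigr)=\tr\bigl(\W(Q)(Q\circ Q^{-1})\bigr)\leqslant d,\qquad\text{hence}\qquad Q\circ\W(Q)\preceq d\,Q.
\end{equation}
Since $\W(P)$ is block diagonal, $(\Gamma\circ W)_{SS}\preceq k^{-1}P\circ\W(P)\preceq(d/k)P$. Therefore $M_{SS}\oplus0\preceq(k^{-1}+dk^{-2})\Gamma$, which implies the third constraint.
\end{proof}

Hard thresholding turns an $\ell_2$ approximation of a sparse vector into an $\ell_1$ approximation. The next proposition shows that Step 1 does the same for the norms $\|\cdot\|_\Gamma$ and $\Omega$.

\begin{prop}\label{prop:thr}
Assume $SGS(d,\gamma,k)$ and let $\|\beta-\beta^*\|_\Gamma\leqslant a$. If $u\in\mathcal U$ minimizes $\|\beta-u\circ\beta\|_\Gamma$ up to an error $a$, then $\Omega(u\circ u\circ\beta-\beta^*)\leqslant\Delta a$.
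\end{prop}

\begin{proof}
Let $\delta=\beta-\beta^*$. Every $u'\in\mathcal U$ satisfies $\|\delta-u'\circ\delta\|_\Gamma\leqslant2a/\sqrt k$. Since $\one_S\in\mathcal U$ and $\beta-\beta^S=\delta-\delta^S$, we get $\|\beta-u\circ\beta\|_\Gamma\leqslant3a/\sqrt k$. Hence
$$h:=u\circ\beta^*-\beta^*=(u\circ\beta-\beta)-(u\circ\delta-\delta)$$
satisfies $\|h\|_\Gamma\leqslant5a/\sqrt k$. Moreover $h=\one_S\circ h$. The third constraint of $\mathcal U$, applied to $u$ and to $\one_S$, gives
$$\|u\circ\delta\|_M\leqslant\frac{\sqrt{2d}}k\,a,\qquad\|h\|_M\leqslant\frac{\sqrt{2d}}k\cdot\frac{5a}{\sqrt k}.$$
Now $u\circ u\circ\beta-\beta^*=u\circ(u\circ\delta)+u\circ h+\one_S\circ h$. By \eqref{eq:norm}, its $\Omega$-norm is at most
$$\sqrt{\frac\gamma k}\cdot\frac{\sqrt{2d}}k\Bigl(1+\frac{10}{\sqrt k}\Bigr)a\leqslant\Delta a.\qedhere$$
\end{proof}

\begin{theorem}\label{th:main}
Assume (H.1--3). Let $\Gamma$ be a $v$-proxy for $\Sigma$ which satisfies $SGS(d,\gamma,k)$. There is a constant $C_0$ such that, if
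$$C_0\,\frac{\sigma}{c\,k^2}\sqrt{\frac{v\,d\gamma\,\omega}{n}}\leqslant r_n\leqslant\frac1\sigma,$$
then with probability at least $1-2e^{-q}$,
$$\|\hat\beta_n-\beta^*\|_\Sigma^2\leqslant r_n^2\qquad\text{and}\qquad\Omega(\hat\beta_n-\beta^*)\leqslant\frac{64\sqrt{d\gamma}}{k^2}\,r_n.$$
\end{theorem}

For fixed $k$, $v$, $c$ and $\sigma$, the prediction error is of order $d\gamma\log p/n$. With $G_n$ known groups, the bound in \cite{BLG} is of order $\gamma\log G_n/n$. Not knowing the groups thus costs a factor $d$, and the replacement of $\log G_n$ by $\log p$. For groups of bounded size the two rates agree.

Exact knowledge of $\Sigma$ is not needed. With $C(p+q)$ further unlabelled observations, the sample covariance lies between $\Sigma/2$ and $2\Sigma$ with probability at least $1-e^{-q}$ \cite[Section 4.7]{Ve}. Half of it is then a $4$-proxy, and it inherits the condition from $\Sigma$ with $k/4$ in place of $k$.

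\subsection{\textbf{A single group of relevant covariates}}

Take $H^*=\{S\}$, where $S$ contains the support of $\beta^*$ and $|S|\leqslant s$. Let
$$\rho=\sup\bigl\{x^T\Sigma y:\ x=x^S,\ y=y^{S^c},\ \|x\|_\Sigma=\|y\|_\Sigma=1\bigr\}$$
be the largest canonical correlation between $X^S$ and $X^{S^c}$. Minimizing $\|\delta\|_\Sigma$ over $\delta^{S^c}$ shows that $\Sigma$ satisfies $SGS(s,s,k)$ for every $k\leqslant1-\rho^2$.

\begin{corollary}\label{cor:one}
Let $Y_i={\beta^*}^TX_i+e_i$ with independent standard normal errors. Assume (H.3) and $k\leqslant1-\rho^2$. Take $\Gamma=\Sigma$, $d=\gamma=s$ and $r_n=C_0sk^{-2}\sqrt{\omega/n}$. Then, with probability at least $1-2e^{-q}$,
$$\|\hat\beta_n-\beta^*\|_\Sigma^2\leqslant C_0^2\,\frac{s^2\omega}{k^4\,n}$$
in each of the following cases:
\begin{enumerate}
\item[(i)] the design is random and satisfies (H.1), and $r_n\leqslant1$;
\item[(ii)] the design is deterministic and $\Sigma=\frac1n\sum_iX_iX_i^T$ is invertible.
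\end{enumerate}
\end{corollary}

Case (i) is Theorem~\ref{th:main} with $c=\sigma=v=1$, and it gives \eqref{eq:intro}. Case (ii), proved in Appendix~\ref{app:A}, is to be compared with the error $p/n$ of least squares.

To see how large this class of designs is, let $G\in\R^s$ and $G'\in\R^{p-s}$ be independent standard Gaussian vectors. Let $U$ have orthonormal rows, and let the relevant and irrelevant covariates be
$$A_1\bigl(\sqrt{1-\rho^2}\,G+\rho\,UG'\bigr)\qquad\text{and}\qquad A_2G'.$$
The bound is the same for all invertible matrices $A_1$ and $A_2$. The dependency graph may be complete. The eigenvalues of both blocks may decay geometrically, in which case the guarantee of \cite{KKMR23} requires $n$ to be at least proportional to $p$.

\section{\textbf{Applications and extensions}}\label{s:ext}

\subsection{\textbf{Poisson regression}}

Here $\psi''=\exp$. If $|{\beta^*}^TX|\leqslant B$ almost surely, then (H.3) holds, and so does (H.2) with $\sigma^2=e^{B+1}$ and $c=e^{-B-1}$. Theorem~\ref{th:main} with the smallest admissible $r_n$ reads as follows.

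\begin{corollary}
In the Poisson model, assume (H.1) and $|{\beta^*}^TX|\leqslant B$. Let $\Gamma$ be a $v$-proxy satisfying $SGS(d,\gamma,k)$. If $n\geqslant Ce^{4B}v\,d\gamma\,\omega/k^4$, then with probability at least $1-2e^{-q}$,
$$\|\hat\beta_n-\beta^*\|_\Sigma^2\leqslant Ce^{3B}\,\frac{v\,d\gamma\,\omega}{k^4\,n}.$$
\end{corollary}

The constants involve only the range of the true intensity. Those of \cite{BLG} are exponential in $\sum_g\sqrt{|g|}\,\|{\beta^*}^g\|_2$. Unless the groups are known and standardized, collinearity can make this sum arbitrarily large.

\subsection{\textbf{Unknown covariance matrix}}\label{s:unknown}

We now construct a proxy from the sample itself, in the regime $p\gg n$. For this we assume that all the covariates fall into unknown separated groups. Given a partition of $\{1,\dots,p\}$, let $[A]$ be the matrix obtained from $A$ by keeping only its diagonal blocks.
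\begin{itemize}
\item (H.4): there is a partition into groups of size at most $d$ such that $\Sigma\succeq k[\Sigma]$.
\end{itemize}
This is a lower bound only. The correlations between groups may have full rank and may produce large eigenvalues. They may also exceed every correlation inside a group. An example is $\Sigma=\Sigma_1\otimes\Sigma_2$, where $\Sigma_1\succeq kI$ is any correlation matrix and $\Sigma_2$ is the covariance of $d$ exchangeable variables whose sum is almost zero.

Let $\hat\Sigma=\frac1n\sum_iX_iX_i^T$ and $K=16/k$. Put
$$\eta_t=2^{-t}d\max_j\hat\Sigma_{jj},\qquad\hat\Sigma_t=\hat\Sigma+\eta_tI.$$
For $A\succ0$ and $p\times p$ matrices $U$ and $E$, define
$$|U|_A=\|A^{-1/2}UA^{-1/2}\|_F,\qquad\nu_A(E)=\sup_{U\neq0}\frac{|E\circ U|_A}{|U|_{\W(A)}}.$$
Start from $Z_0=I$. For $t=1,2,\dots$, let $A_t=\hat\Sigma_{t-1}\circ Z_{t-1}\circ Z_{t-1}$. If $A_t\succeq K^3\eta_tI$, stop and return
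$$\Gamma=\frac1{K^6d}\,\hat\Sigma_t\circ\W(A_t).$$
Otherwise find symmetric matrices $Z$ and $E$ such that
\begin{equation}\label{eq:sdp}
\begin{gathered}
Z\succeq0,\qquad\diag Z=\one,\\
Z\preceq K^5d\,\W(A_t),\qquad\hat\Sigma_t\circ Z\preceq\frac K2(\hat\Sigma_t+E),\qquad\nu_{A_t}(E)\leqslant\frac1{K^7d},
\end{gathered}
\end{equation}
and set $Z_t=Z$. Since $\nu_{A_t}(E)$ is the operator norm of a $p^2\times p^2$ matrix depending linearly on $E$, this is a semidefinite program.

The matrix $Z$ is a relaxation of the partition, and $E$ stands for the sampling error $\Sigma-\hat\Sigma$. That error is small only after the unknown groups have been standardized. The previous step supplies a norm $\nu_{A_t}$ which measures it well enough. Halving a ridge term in order to bootstrap a spectral approximation is a device from graph sparsification \cite{KLMMS}.

\begin{theorem}\label{th:proxy}
Assume (H.1), (H.4) and $n\geqslant CK^{30}d^8\omega$. The following holds with probability at least $1-e^{-q}$.
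\begin{enumerate}
\item[(i)] Every program \eqref{eq:sdp} is feasible, and the procedure stops at some $t\leqslant\log_2(K^6d^2\chi)$, where $\chi=\max_j\hat\Sigma_{jj}/\lambda_{\min}([\hat\Sigma])$. For rational inputs it can be run in polynomial time.
\item[(ii)] The output $\Gamma$ is a $K^{32}d^2$-proxy for $\Sigma$.
\item[(iii)] The output satisfies $SGS(d,\gamma,K^{-10})$ whenever the groups meeting the support of $\beta^*$ have total size at most $\gamma$.
\end{enumerate}
\end{theorem}

We may use $n$ observations to compute $\Gamma$ and $n$ others to compute $\hat\beta_n$. Theorem~\ref{th:main}, applied conditionally on the first half, gives the next statement.

\begin{corollary}\label{cor:unknown}
Assume (H.1--4), and let the groups meeting the support of $\beta^*$ have total size at most $\gamma$. Suppose that $n\geqslant C\bigl(K^{30}d^8+K^{72}(\sigma^2/c)^2d^3\gamma\bigr)\omega$. Then a polynomial-time estimator, which uses $2n$ observations and knows neither $\Sigma$ nor the partition, satisfies with probability at least $1-3e^{-q}$
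$$\|\hat\beta_n-\beta^*\|_\Sigma^2\leqslant CK^{72}\,\frac{\sigma^2}{c^2}\,\frac{d^3\gamma\,\omega}n.$$
\end{corollary}

We have not tried to optimize the exponents. The sample size is linear in the number of relevant groups and logarithmic in $p$, and it does not depend on the conditioning of the groups. Some loss in $d$ is probably unavoidable here. The papers \cite{KKMR24,BDT} give evidence, based on low-degree polynomials, that about $d^2$ observations are needed in polynomial time already when one unknown group of size $d$ is collinear and all the other covariates are independent.

\section{\textbf{Conclusion}}

When the covariance matrix is known, an angle between the relevant and the irrelevant covariates is enough for a fast rate in polynomial time. Collinearity on either side plays no role. When the covariance matrix is unknown, the same is true if all the covariates split into small separated groups. In neither case do the groups have to be known or identified.

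The estimator is not exactly sparse, so it does not select variables. The semidefinite programs are large, and we make no claim about practical performance. Two questions remain open: whether the factor $d$ in Theorem~\ref{th:main} is necessary, and whether Corollary~\ref{cor:unknown} survives when only the relevant groups are assumed to be separated.

\appendix

\section{\textbf{Proof of Theorem \ref{th:main}}}\label{app:A}

\subsection{\textbf{The main steps}}

Since $c\leqslant\sigma^2$, the two bounds on $r_n$ imply $n\geqslant(C_0/16)^2\Delta^2v\omega$. Proposition~\ref{prop:AB} therefore applies when $C_0$ is large enough. We work on $\mathcal A\cap\mathcal B$ and prove by induction that $\|\beta_t-\beta^*\|_\Sigma\leqslant a_t$. For $t=0$ this follows from (H.3).

Assume it for some $t<T$. As $\Gamma\preceq\Sigma$, Proposition~\ref{prop:thr} shows that $\beta^*$ is feasible in Step 2. With $a=a_{t+1}=a_t/2$, it follows that
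\begin{equation}\label{eq:step}
\Omega(\beta_{t+1}-\beta^*)\leqslant4\Delta a,\qquad\PP_nl(\beta_{t+1})\leqslant\PP_nl(\beta^*)+1/n.
\end{equation}
Suppose that $\|\beta_{t+1}-\beta^*\|_\Sigma>a$. Let $\delta$ be the positive multiple of $\beta_{t+1}-\beta^*$ with $\|\delta\|_\Sigma=a$. By convexity, \eqref{eq:step} also holds with $\beta^*+\delta$ in place of $\beta_{t+1}$. Put $\theta_i={\beta^*}^TX_i$ and
$$\phi_i(x)=\psi(\theta_i+x)-\psi(\theta_i)-x\psi'(\theta_i).$$
On $\mathcal A$ we obtain
\begin{equation}\label{eq:upper}
\frac1n\sum_{i=1}^n\phi_i(\delta^TX_i)\leqslant\xi_n^T\delta+\frac1n\leqslant\Bigl(\frac{64C_1}{C_0}+\frac1{C_0^2}\Bigr)c\,r_na.
\end{equation}
The last step uses the lower bound on $r_n$, which in particular gives $c\,r_na\geqslant c\,r_n^2\geqslant C_0^2/n$.

By (H.2), $\phi_i(x)\geqslant cx^2/2$ for $|x|\leqslant r_n$. By convexity, $\phi_i(x)/|x|$ is non-decreasing in $|x|$ on each half-line. Since $r_n\leqslant a$, for every $x$ we have
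$$\phi_i(x)\geqslant\frac c2\,|x|\min(|x|,r_n)\geqslant\frac c2\,r_na\,\min(|x|/a,1)^2.$$
Jensen's inequality and the event $\mathcal B$, applied to $\delta/a$, give
\begin{equation}\label{eq:lower}
\frac1n\sum_{i=1}^n\phi_i(\delta^TX_i)\geqslant\frac{\kappa^2}2\,c\,r_na.
\end{equation}
This contradicts \eqref{eq:upper} when $C_0$ is large enough, which completes the induction. The prediction bound is the case $t=T$. The bound on $\Omega$ is \eqref{eq:step} for $t=T-1$. \qed

\medskip
For Corollary~\ref{cor:one}(ii), observe that $\xi_n\sim N(0,\Sigma/n)$. Lemma~\ref{lem:width} and Markov's inequality give $\PP(\mathcal A)\geqslant1-e^{-q}$. The left-hand side of \eqref{eq:lower} equals $a^2/2\geqslant r_na/2$. The same induction therefore applies, without $\mathcal B$ and without any upper bound on $r_n$.

\subsection{\textbf{Proof of Proposition \ref{prop:AB}}}

Let $\epsilon_1,\dots,\epsilon_n$ be independent random signs. For fixed $z\in\R^n$, the vector $\sum_i\epsilon_iz_iX_i$ is symmetric and $C\|z\|_2$-subgaussian. By Lemma~\ref{lem:width},
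\begin{equation}\label{eq:rad}
\Bigl\|\Omega^*\Bigl(\sum_i\epsilon_iz_iX_i\Bigr)\Bigr\|_{L^q}\leqslant C\|z\|_2\sqrt{v\omega}.
\end{equation}

\emph{The event $\mathcal A$.} By (H.2), $\E(\exp(\pm e_i/\sigma)\mid X_i)=\exp\phi_i(\pm1/\sigma)\leqslant e^{1/2}$. Hence $\PP(|e_i|>x\mid X_i)\leqslant e^{2-x/\sigma}$. By a conditional quantile coupling, we may assume that $|e_i|\leqslant z_i:=\sigma(2+\zeta_i)$, where the $\zeta_i$ are independent standard exponential variables, independent of the $X_i$.

Write each $\zeta_i$ as half the sum of the squares of two coordinates of a standard Gaussian vector $G\in\R^{2n}$. Then $\|\zeta\|_2\leqslant\|G\|_4^2$. The function $\|\cdot\|_4$ is $1$-Lipschitz and $\E\|G\|_4\leqslant(6n)^{1/4}$. Gaussian concentration gives
$$\bigl\|\,\|z\|_2\bigr\|_{L^q}\leqslant C\sigma(\sqrt n+q)\leqslant 2C\sigma\sqrt n.$$
The vectors $e_iX_i$ are independent and centred. By symmetrization, the contraction principle \cite[Lemma 6.3 and Theorem 4.4]{LT} and \eqref{eq:rad},
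$$\|\Omega^*(\xi_n)\|_{L^q}\leqslant\frac2n\Bigl\|\Omega^*\Bigl(\sum_i\epsilon_iz_iX_i\Bigr)\Bigr\|_{L^q}\leqslant C\sigma\sqrt{\frac{v\omega}n}.$$
Markov's inequality yields $\PP(\mathcal A^c)\leqslant e^{-q}$ for a suitable $C_1$.

\emph{The event $\mathcal B$.} We use the small-ball argument of Mendelson \cite{Me}. If $\|\delta\|_\Sigma=1$, then $\E(\delta^TX)^4\leqslant C$ by (H.1). The Paley--Zygmund inequality gives $\PP(|\delta^TX|\geqslant1/2)\geqslant4\kappa$ for some $\kappa>0$. Thus $\E\min(|\delta^TX|,1)\geqslant2\kappa$.

The map $x\mapsto\min(|x|,1)$ is $1$-Lipschitz, vanishes at $0$ and takes values in $[0,1]$. We apply the bounded differences inequality, symmetrization and the contraction inequality \cite[Theorem 4.12]{LT}. With probability at least $1-e^{-q}$, all the empirical means in the definition of $\mathcal B$ differ from their expectations by at most
$$\frac{16\Delta}n\,\E\,\Omega^*\Bigl(\sum_i\epsilon_iX_i\Bigr)+\sqrt{\frac q{2n}}\leqslant C\Delta\sqrt{\frac{v\omega}n}.$$
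This is at most $\kappa$ when $C_2$ is large enough. \qed

\subsection{\textbf{Proof of Lemma \ref{lem:width}}}

We need two classical results.

\medskip\noindent\textbf{Theorem} (matrix Gaussian series \cite[Theorem 4.1.1]{Tr}). \emph{Let $N$ be a $p\times p$ matrix with centred, jointly Gaussian entries. If $\E NN^T\preceq vI$ and $\E N^TN\preceq vI$, then $\E\|N\|_{\mathrm{op}}\leqslant\sqrt{2v\log(2p)}$.}

\medskip\noindent\textbf{Theorem} (Talagrand's comparison inequality \cite[Sections 8.5 and 8.6]{Ve}). \emph{Let $\xi$ be centred and $L'$-subgaussian with respect to $\|\cdot\|_\Sigma$, and let $G\sim N(0,\Sigma)$. For every bounded symmetric set $\mathcal K$ and every $q\geqslant1$,}
$$\Bigl\|\sup_{\delta\in\mathcal K}\delta^T\xi\Bigr\|_{L^q}\leqslant CL'\Bigl(\E\sup_{\delta\in\mathcal K}\delta^TG+\sqrt q\,\sup_{\delta\in\mathcal K}\|\delta\|_\Sigma\Bigr).$$

Let $N=M^{-1/2}D_GW^{1/2}$. Since $M\succeq\Gamma\circ W$ and $M\succeq\Gamma$, the inequalities \eqref{eq:proxy} give
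$$\E NN^T=M^{-1/2}(\Sigma\circ W)M^{-1/2}\preceq vI,\qquad\E N^TN=W^{1/2}(\Sigma\circ M^{-1})W^{1/2}\preceq vI.$$
Hence $\E\,\Omega^*(G)\leqslant\sqrt{2v\log(2p)}$. If $\|u\|_R\leqslant1$ and $\|x\|_M\leqslant1$, then
$$\|u\circ x\|_\Sigma^2=\E(x^TD_Gu)^2\leqslant u^T(\Sigma\circ M^{-1})u\leqslant v.$$
So $\|\delta\|_\Sigma\leqslant\sqrt v$ on the unit ball of $\Omega$. It remains to take this ball for $\mathcal K$. \qed

\section{\textbf{Proof of Theorem \ref{th:proxy}}}

Blocks refer to the partition in (H.4). Let $J=\sum_g\one_g\one_g^T$, so that $[A]=A\circ J$. We write $A\asymp_bA'$ if $b^{-1}A'\preceq A\preceq bA'$. For a block diagonal matrix $P\succ0$, set
$$|U|_{P,gh}=\|P_{gg}^{-1/2}U_{gh}P_{hh}^{-1/2}\|_F,\qquad|U|_{P,\infty}=\max_{g,h}|U|_{P,gh}.$$
Then $|U|_P^2=\sum_{g,h}|U|_{P,gh}^2$. For any $A\succ0$ we have $|U|_A^2=\vect(U)^T(A^{-1}\otimes A^{-1})\vect(U)$. In particular, $A^{-1}\preceq bA'^{-1}$ implies $|U|_A\leqslant b|U|_{A'}$.

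\subsection{\textbf{Three lemmata on entrywise products}}

\begin{lem}\label{lem:B1}
If $A\succ0$ and $[A]\preceq bA$, then $\W(A)\asymp_b\W([A])$.
\end{lem}

\begin{proof}
Since $[A]^{-1}$ is block diagonal, $A\circ A^{-1}\preceq bA\circ[A]^{-1}=b[A]\circ[A]^{-1}$. Conversely, by \eqref{eq:schur},
$$bA\circ A^{-1}\succeq[A]\circ A^{-1}=[A]\circ[A^{-1}]\succeq[A]\circ[A]^{-1}.\qedhere$$
\end{proof}

\begin{lem}\label{lem:B2}
Let $P\succ0$ be block diagonal and let $W=\W(P)$. Then:
\begin{enumerate}
\item[(a)] $\one_g^TW^{-1}\one_g=|g|$ for each group $g$, $J\preceq dW$, and $P\circ W\asymp_dP$;
\item[(b)] $|E\circ U|_{P,gh}\leqslant|E|_{P,gh}\,|U|_{W,gh}$ for all matrices $E$ and $U$.
\end{enumerate}
\end{lem}

\begin{proof}
We use the inequality $xx^T\preceq(x^TQ^{-1}x)\,Q$, valid for $Q\succ0$.

(a) We have $\one_g^TW^{-1}\one_g=\tr(P_{gg}P_{gg}^{-1})=|g|$. This gives $J\preceq dW$, and hence $P=P\circ J\preceq dP\circ W$. The other bound is \eqref{eq:trace}.

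(b) For vectors $x$ and $y$,
$$(x\circ y)^TQ^{-1}(x\circ y)=y^T(xx^T\circ Q^{-1})y\leqslant(x^TQ^{-1}x)\;y^T(Q\circ Q^{-1})y.$$
Take $x=\vect E_{gh}$, $y=\vect U_{gh}$ and $Q=P_{hh}\otimes P_{gg}$, for which $Q\circ Q^{-1}=W_{hh}^{-1}\otimes W_{gg}^{-1}$.
\end{proof}

The program \eqref{eq:sdp} imposes only upper bounds on $Z$. The third lemma shows that lower bounds then follow from the unit diagonal.

\begin{lem}\label{lem:B3}
Let $P\succ0$ be block diagonal. Let $V\succeq0$ have unit diagonal and satisfy $P\circ V\preceq bP$. Then $P\preceq bd\,(P\circ V)$ and $\W(P\circ V)\asymp_{b^2}\W(P)$.
\end{lem}

\begin{proof}
It suffices to treat one block, of size at most $d$. For any $Q\succ0$,
$$\begin{pmatrix}Q\circ V&I\\I&Q^{-1}\circ V\end{pmatrix}=\begin{pmatrix}Q&I\\I&Q^{-1}\end{pmatrix}\circ\begin{pmatrix}V&V\\V&V\end{pmatrix}\succeq0.$$
Hence $Q\circ V\succ0$ and
\begin{equation}\label{eq:inv}
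(Q\circ V)^{-1}\preceq Q^{-1}\circ V.
\end{equation}
It follows that
$$\tr\bigl(P(P\circ V)^{-1}\bigr)\leqslant\tr\bigl(P(P^{-1}\circ V)\bigr)=\tr\bigl(P^{-1}(P\circ V)\bigr)\leqslant bd,$$
which proves the first claim.

Let $W=\W(P)$. We show next that $W\circ V\preceq bW$. The linear forms $N\mapsto(P^{1/2}NP^{-1/2})_{jj}$ have Gram matrix $P\circ P^{-1}$ for the Frobenius inner product. Therefore
$$x^TWx=\min\bigl\{\|N\|_F^2:\ \diag(P^{1/2}NP^{-1/2})=x\bigr\}.$$
Let $N$ attain this minimum, and write $V=\sum_my_my_m^T$. The matrix $N_m=NP^{-1/2}D_{y_m}P^{1/2}$ is admissible for the vector $x\circ y_m$. Thus
$$x^T(W\circ V)x\leqslant\sum_m\|N_m\|_F^2=\tr\bigl(NP^{-1/2}(P\circ V)P^{-1/2}N^T\bigr)\leqslant b\,x^TWx.$$
Finally, \eqref{eq:inv} with $Q=P$ and with $Q=W$ gives
\begin{align*}
(P\circ V)\circ(P\circ V)^{-1}&\preceq b\,P\circ P^{-1}\circ V\preceq b^2\,W^{-1},\\
(P\circ V)\circ(P\circ V)^{-1}&\succeq b^{-1}W^{-1}\circ V\succeq b^{-1}(W\circ V)^{-1}\succeq b^{-2}\,W^{-1}.\qedhere
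\end{align*}
\end{proof}

\subsection{\textbf{Analysis of the procedure}}

\textbf{The sampling error.} Let $E^*=\Sigma-\hat\Sigma$ and $\varepsilon=K^{-15}d^{-3}$. The coordinates of $[\Sigma]^{-1/2}X$ are $L$-subgaussian with unit second moment, so their products are subexponential. We apply Bernstein's inequality \cite[Theorem 2.8.1]{Ve} and a union bound. With probability at least $1-e^{-q}$, all the entries of $[\Sigma]^{-1/2}E^*[\Sigma]^{-1/2}$ are at most $C\sqrt{\omega/n}$ in absolute value. By the assumption on $n$, we then have $|E^*|_{[\Sigma],\infty}\leqslant\varepsilon/2$, and so $[\hat\Sigma]\asymp_2[\Sigma]$. The rest of the proof is deterministic.

Put $P_t=[\hat\Sigma_t]$ and $W_t=\W(P_t)$. By (H.4), $[\hat\Sigma]\preceq(K/8)\Sigma$. Hence, for all $t$,
\begin{equation}\label{eq:truth}
P_t\preceq\frac K8(\hat\Sigma_t+E^*),\qquad|E^*|_{P_t,\infty}\leqslant\varepsilon.
\end{equation}
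We also have $P_t\preceq P_{t-1}\preceq2P_t$, which implies $W_t\asymp_2W_{t-1}$.

We claim that every matrix $Z_t$ produced by the procedure satisfies
\begin{equation}\label{eq:ind}
P_t\circ Z_t\preceq KP_t,\qquad Z_t\preceq K^{10}d\,W_t.
\end{equation}
For $t=0$ this follows from $\eta_0I\preceq P_0\preceq2\eta_0I$. Assume \eqref{eq:ind} at time $t-1$. Write $P',W',Z'$ for the matrices at time $t-1$, and $P,W,A$ for those at time $t$.

\medskip\noindent\textbf{Step 1: $A$ dominates its block diagonal part.} Let $V=Z'\circ Z'$. Applying \eqref{eq:ind} twice gives $[A]=P'\circ V\preceq K^2P'$. Lemma~\ref{lem:B3} then gives $P'\preceq K^2d\,[A]$.

Let $\bar Z=W'^{-1/2}Z'W'^{-1/2}$. By \eqref{eq:ind}, $0\preceq\bar Z\preceq K^{10}dI$ and
$$\tr\bar Z_{gg}=\tr\bigl((P'_{gg})^{-1}(P'_{gg}\circ Z'_{gg})\bigr)\leqslant Kd.$$
Two applications of Lemma~\ref{lem:B2}(b) yield, for every group $g$,
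$$\sum_h|E^*\circ V|_{P',gh}\leqslant\varepsilon\sum_h\|\bar Z_{gh}\|_F^2=\varepsilon\tr(\bar Z^2)_{gg}\leqslant\varepsilon K^{11}d^2.$$
The operator norm of a symmetric block matrix is at most the largest row sum of the norms of its blocks. Therefore
$$E^*\circ V\preceq\varepsilon K^{11}d^2P'\preceq\varepsilon K^{13}d^3[A]=K^{-2}[A].$$
Multiplying \eqref{eq:truth} at time $t-1$ entrywise by $V$, we obtain
$$A\succeq\frac8K[A]-E^*\circ V\succeq\frac4K[A].$$
Lemmata \ref{lem:B1} and \ref{lem:B3} now give $\W(A)\asymp_{K/4}\W([A])\asymp_{K^4}W'\asymp_2W$. In summary,
\begin{equation}\label{eq:A}
\W(A)\asymp_{K^5/2}W,\qquad A\succeq\frac4{K^3d}\,P,\qquad[A]\preceq2K^2P.
\end{equation}

\medskip\noindent\textbf{Step 2: $\nu_A$ measures the standardized error.} By \eqref{eq:A} and Lemma~\ref{lem:B2}(b),
$$|E\circ U|_A\leqslant\frac{K^3d}4\,|E|_{P,\infty}|U|_W\leqslant\frac{K^8d}8\,|E|_{P,\infty}|U|_{\W(A)}.$$
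In the other direction, take $U=\one_g\one_h^T$. By \eqref{eq:schur} and \eqref{eq:A}, $[A^{-1}]\succeq P^{-1}/(2K^2)$, so $|E\circ U|_A\geqslant|E|_{P,gh}/(2K^2)$. By Lemma~\ref{lem:B2}(a), $|U|_{\W(A)}\leqslant K^5d/2$. Hence
\begin{equation}\label{eq:nu}
\frac1{K^7d}\,|E|_{P,\infty}\leqslant\nu_A(E)\leqslant\frac{K^8d}8\,|E|_{P,\infty}.
\end{equation}

\medskip\noindent\textbf{Step 3: the induction closes.} The pair $(J,E^*)$ is feasible for \eqref{eq:sdp}. Indeed, $J\preceq dW\preceq(K^5d/2)\W(A)$. Next, $\hat\Sigma_t\circ J=P$ satisfies \eqref{eq:truth}. Finally, $\nu_A(E^*)\leqslant1/(8K^7d^2)$ by \eqref{eq:nu}.

Now let $(Z,E)$ be any feasible pair. By \eqref{eq:nu}, $|E|_{P,\infty}\leqslant1$, so $[E]\preceq P$. Taking diagonal blocks in \eqref{eq:sdp} gives
$$P\circ Z\preceq\frac K2(P+[E])\preceq KP.$$
By \eqref{eq:A}, we also have $Z\preceq K^5d\,\W(A)\preceq K^{10}d\,W$. This is \eqref{eq:ind} at time $t$, with the same constants as at time $t-1$.

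\medskip\noindent\textbf{Proof of (i).} By \eqref{eq:A}, $A_t\succeq4\lambda_{\min}([\hat\Sigma])I/(K^3d)$. The stopping rule is therefore met once $2^t\geqslant K^6d^2\chi/4$, which gives the bound on $t$. For rational $\hat\Sigma$, the quantity $\log\chi$ is polynomial in the length of the input.

Rescale so that $\max_j\hat\Sigma_{jj}=1$. Up to the stopping time, the eigenvalues of $\hat\Sigma_t$, $P_t$, $A_t$ and $W_t$ lie between two fixed powers of $pK\chi$. The pair $(J,E^*)$ satisfies the last three constraints of \eqref{eq:sdp} with a factor of two to spare. Within the affine space $\{\diag Z=\one\}$, the feasible set thus contains a ball around $((1-\theta)J+\theta I,E^*)$, where $\theta$ and the radius are fixed negative powers of $pK\chi$. By \eqref{eq:nu}, it is contained in a ball whose radius is a fixed power of $pK\chi$. The ellipsoid method \cite{GLS} therefore finds a feasible rational point in polynomial time. The length of this point is polynomial in $p$ and $\log(K\chi)$, uniformly in $t$.

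\medskip\noindent\textbf{Proof of (ii) and (iii).} At the stopping time, $2K^2P\succeq[A]\succeq K^3\eta_tI$. Hence $\eta_tI\preceq P/2$, and $[\Sigma]/2\preceq P\preceq4[\Sigma]$. Consider the block diagonal matrix
$$\Gamma_0=\frac1{K^{11}d}\,P\circ W=\frac1{K^{11}d}\,\hat\Sigma_t\circ W.$$
By \eqref{eq:A} and Lemma~\ref{lem:B2}(a),
$$\Gamma_0\preceq\Gamma\preceq K^{10}\Gamma_0\preceq P/K\preceq k[\Sigma]\preceq\Sigma,\qquad[\Sigma]\preceq K^{12}d^2\,\Gamma_0.$$
In particular, $\W(\Gamma)\asymp_{K^{10}}\W(\Gamma_0)$. As $\Gamma_0^{-1}$ and $\W(\Gamma_0)$ are block diagonal,
\begin{align*}
\Sigma\circ\Gamma^{-1}&\preceq[\Sigma]\circ\Gamma_0^{-1}\preceq K^{22}d^2\,\Gamma\circ\Gamma^{-1},\\
\Sigma\circ\W(\Gamma)&\preceq K^{10}[\Sigma]\circ\W(\Gamma_0)\preceq K^{32}d^2\,\Gamma\circ\W(\Gamma).
\end{align*}
This proves (ii). If $S$ is the union of a family $H^*$ of groups, then
$$\|\delta\|_\Gamma^2\geqslant\|\delta\|_{\Gamma_0}^2\geqslant\|\delta^S\|_{\Gamma_0}^2=\sum_{g\in H^*}\|\delta^g\|_{\Gamma_0}^2.$$
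Since $\Gamma_0\succeq K^{-10}\Gamma$, this proves (iii). \qed

\end{document}
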